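# FAST ACCESS TO A ROUNDING OF ANY CONVEX BODY IN NEARLY LINEAR MEMORY, AFTER ONE INITIALIZATION

Claude

*Autonomous unpublished manuscript*

## 1. Abstract

Let $K\subset\mathbb R^d$ be a convex body that lies between the balls of radii $1$ and $R$ about the origin and is given by a membership oracle. Put $L=\lceil\log_2(dR)\rceil$. Written out, a matrix that rounds $K$ takes about $d^2L$ bits. We show that it can be replaced by an *index* of $O(dL^2)$ bits. From the index and the oracle, any entry of the matrix is computed deterministically in $\mathrm{poly}(d,L)$ time and $O(dL^2)$ memory. No smoothness or other structure of $K$ is assumed.

The index is built once, by a randomized algorithm with the same memory, in time $R^\delta\,\mathrm{poly}(d,L)$ for any fixed $\delta>0$. This initialization is not polynomial in $\log R$. After it, approximately uniform sampling and volume estimation take polynomial time and nearly linear memory. We also deduce that every $1$-Lipschitz convex function on the unit ball has a certificate of $\epsilon$-optimality of $O(d\log^2(d/\epsilon))$ bits, which can be checked in that much memory with $\mathrm{poly}(d,\log(1/\epsilon))$ first-order queries.

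The construction extends Yu's stepping point, which gives access to the nearly orthogonal gradients of one function class, to all convex bodies.

## 2. Notations

We write $|x|$ for the Euclidean norm, $\mathbb B$ for the unit ball and $e_i$ for the coordinate vectors. For matrices, $\|A\|$ is the operator norm and $\preceq$ is the semidefinite order. We put $|x|_P=(x^TPx)^{1/2}$.

The letter $C$ denotes absolute constants, and $a\lesssim b$ means $a\le(dL)^Cb$. Thus $\lesssim$ hides polynomial factors, but never a power of $R$. Note that $2^{O(L)}=(dR)^{O(1)}$.

Memory is counted in bits and includes the index and the query point. A random bit can be read again only if it has been stored. A pair $(a,W)$ is a *$\Gamma$-rounding* of $K$ if
$$a+W\mathbb B\subseteq K\subseteq a+\Gamma W\mathbb B .$$

## 3. Theories and proofs

**Assumption 1.** *$K\subset\mathbb R^d$ is compact and convex, $d\ge2$, and $\mathbb B\subseteq K\subseteq R\mathbb B$ for a known power of two $R\ge2$. An oracle decides whether a dyadic point belongs to $K$.*

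**Theorem 2.** *Fix $\delta>0$. There are a randomized initializer and a deterministic decoder, each using $O_\delta(dL^2)$ bits of memory, such that the following holds under Assumption 1.*

1. *The initializer runs in time $R^\delta(dL)^{O_\delta(1)}$ and outputs an index of $O_\delta(dL^2)$ bits.*
2. *With probability at least $2/3$, there is a $2d$-rounding $(a,W)$ of $K$ each of whose entries the decoder computes, from the index and the oracle, in time $(dL)^{O_\delta(1)}$.*

The memory is within a factor $O_\delta(L)$ of that of one vector with $L$-bit entries. The ratio $2d$ is within a factor two of the best possible for a simplex.

Woodworth and Srebro [16] asked whether convex minimization is possible with nearly linear memory and polynomially many queries. Polynomial lower bounds were proved by Marsden et al. [12] and strengthened in [4, 6, 13]. In particular, $M$ bits of memory force $\widetilde\Omega(d^2/\sqrt M)$ queries [13]. Superpolynomial bounds hold for feasibility problems with adversarial separation oracles [3, 18]. On the algorithmic side, recursive cutting planes save a factor $p$ in memory at a cost exponential in $p$ [5], and the polynomial rounding algorithms, such as [9], store a full matrix.

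Our starting point is the draft of Yu [17] on the function class of [12]. It pays once to compute a point near which all the nearly orthogonal gradients can be queried again. Blanchard [3, Section 3.1] names such points as an obstacle to nesting these hard functions. Theorem 2 shows that no choice of convex body removes this kind of shortcut: the oracle can always be made to supply the matrix again.

We need two tools, both assembled from known results. The first uses the trace method of Le Verrier and Csanky. Faster solvers in linear space are given by Liu, Nguyen and Yang [11].

**Lemma 3.** *Suppose a deterministic subroutine returns the $O(L)$-bit dyadic entries of a $d\times d$ matrix $A$. Then $\det A$ can be computed exactly with $\mathrm{poly}(d,L)$ calls and time, and $O(dL)$ additional memory. The same holds, to $O(L)$ binary places, for each entry of $A^{-1}$ when it exists, and of the Cholesky factor and its inverse when $A\succ0$.*

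*Proof.* Clear denominators. Modulo a prime $p>d$, compute $\operatorname{tr}A^j=\sum_ie_i^TA^je_i$ for $j\le d$ by repeated matrix–vector products. Newton's identities give $\det A$ modulo $p$. The determinant has $O(dL)$ bits, so Chinese remaindering over successive primes recovers it. The other entries are quotients of minors and of square roots of minors. □

Applegate and Kannan [1] show that the Metropolis walk on a sufficiently fine grid in a cube mixes rapidly for a log-concave density. The time is polynomial in the dimension, the side of the cube, the Lipschitz constant of the log-density and the inverse error. Apply this to $\exp(-(Cd/\epsilon)(\gamma_K-1)_+)$, where the gauge $\gamma_K$ is evaluated by bisection. We obtain:

**(Walk)** Under Assumption 1, in time $(dR/\epsilon)^{O(1)}$ and memory $O(d\log(dR/\epsilon))$, one can generate a grid cell whose uniform point is within total variation $\epsilon$ of uniform on $K$.

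**Lemma 4.** *Under Assumption 1, a random seed of $O(dL^2)$ bits determines a $2d$-rounding of $K$ with $O(L)$-bit entries, with any prescribed constant probability below one. Each entry is computed deterministically in time $(dR)^{O(1)}$ and memory $O(dL^2)$.*

*Proof.* By (Walk), each first or second moment of $K$ can be estimated within $2^{-CL}$, with failure probability $2^{-CL}$, in space $S=O(dL)$ and time $T=2^{O(L)}$. Nisan's generator [15] fools every read-once computation with these bounds, with error $2^{-S}$. Its seed has $O(S\log T)$ bits, and each output bit is computed in polynomial time and space linear in the seed. With one stored seed, all the estimates are therefore accurate and repeatable.

If $K$ has centroid $\bar x$ and covariance $\Sigma$, then $(\bar x,\sqrt{1+2/d}\,\Sigma^{1/2})$ is a $d$-rounding [8]. In particular $\Sigma\succeq(d+1)^{-2}I$, so the estimated moments and Lemma 3 give a $2d$-rounding. □

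The cost of decoding in Lemma 4 is polynomial in $R$. Our task is to make it polynomial in $\log R$.

### 3.1. Initializing the index

We first allow the initializer time $(dR)^{O(1)}$. By Lemma 4 it has access to $a$ and $V$ with
$$a+\tfrac1{2d}V\mathbb B\subseteq K\subseteq a+V\mathbb B,\qquad\text{hence}\qquad \|V^{-1}\|\le1,\quad\|V\|\le2dR .$$
Let $\gamma$ be the gauge of $K-a$ and put $\phi(x)=\gamma(Vx)$. Then
$$\phi\text{ is convex and }2d\text{-Lipschitz},\qquad\phi(x)\ge|x|,\qquad\phi(0)\le1. \tag{3.1}$$

The algorithms use values of $\phi$ only to $O(L)$ binary places. In the analysis we may therefore replace $\phi$ by its convolution with a Gaussian whose width is far below that precision. This preserves (3.1) and makes all derivatives of positive order bounded. No estimate below depends on the width. Write $g=\nabla\phi$.

We carry out the analysis in these *normalized coordinates*. The decoder cannot afford to evaluate $V$. It works in the original coordinates, where a point $x$, a gradient $g$ and a quadratic form $P$ become $Vx$, $V^{-T}g$ and $V^{-T}PV^{-1}$. Its goal is to compute a form $P$ with $\|P\|,\|P^{-1}\|\lesssim1$ in normalized coordinates.

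**The stepping segment.** The Hessian at a single point can vanish in some directions and be enormous in others. The next theorem finds a segment along which its average has neither defect.

**Theorem 5.** *Let $\kappa\ge\Lambda\ge\max(d,8)$. Let $\psi$ be convex, $\Lambda$-Lipschitz and smooth, with bounded derivatives of every positive order. Suppose $\psi(x)\ge|x|$, $\psi(0)\le\Lambda$ and $\|\nabla^2\psi\|\le\kappa$. Put $\theta=\Lambda^{-2}$ and $\tau=\Lambda^{-8}$. For independent standard Gaussian vectors $y,u$, let*
$$x_s=\arg\min_x\Big\{\int_0^1\psi(x+tu)\,dt+\frac\tau2|x|^2-\theta\langle y,x\rangle\Big\}. \tag{3.2}$$
*With probability at least $0.9$, the matrix $\bar H=\int_0^1\nabla^2\psi(x_s+tu)\,dt$ satisfies*
$$\bar H\succeq\tau I,\qquad\operatorname{tr}\bar H\le\Lambda^C\log^2\kappa .$$

Let $\zeta$ have independent standard logistic coordinates. Their density $p$ satisfies $|p'|\le p$. Theorem 5 thus applies to $\psi(x)=\mathbb E\,\phi(x+V^{-1}\zeta)$, with $\Lambda=5d^2$ and $\kappa=4d^3R$. Let $\nu$ be the law of
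$$x_s+tu+V^{-1}\zeta,\qquad t\text{ uniform in }[0,1].$$
In the original coordinates this point is $Vx_s+tVu+\zeta$, so two stored vectors describe $\nu$.

Write $\|F\|_\nu=\mathbb E_\nu|F|$. A translation by $w$ changes the density of $\nu$ by a factor of at most $\exp(\sqrt d\,|Vw|)$. Hence
$$\|F(\cdot+w)\|_\nu\le2\|F\|_\nu\qquad\text{whenever }|w|\le r_0:=1/(4d^2R). \tag{3.3}$$
For the same reason, errors of $r_0/2$ in $x_s$ and $u$ change $\bar H$ by at most a factor two. From now on $\nu$ and $\bar H$ refer to the computed segment, and we condition on
$$\bar H=\mathbb E_\nu\nabla^2\phi\succeq\tfrac\tau2I,\qquad\operatorname{tr}\bar H\lesssim1. \tag{3.4}$$

**Reading the curvature.** The decoder cannot simply estimate $\bar H$ by finite differences. The function may be rough at every scale, and a small error in the original coordinates can be magnified by a power of $R$. We use two rounds of differences. The first finds the directions in which $\phi$ is rough, and the second takes shorter steps in those directions.

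Set
$$r=2^{-C_1L},\qquad\lambda=4^{-L}r^2,\qquad s_0=2^{-L}\lambda .$$
Let $n$ be the least odd integer with $2^n\ge1/s_0$, and let $m=2n+3=O(L)$. Choose the integer $C_1$ so large that $100dmr\le r_0$. Let $X$ be a $d\times m$ standard Gaussian matrix with columns $X_l$, independent of the segment. For $c$ uniform on the unit sphere of $\mathbb R^m$, define
$$\phi_s(x)=\mathbb E_c\,\phi(x+sXc),\qquad H=\nabla^2\phi_r,\qquad D_l(x)=\frac{g(x+s_0X_l)-g(x)}{s_0}.$$

**Theorem 6.** *Suppose (3.1), (3.3) and (3.4) hold. With probability at least $0.9$ over $X$,*
$$\tfrac12\bar H\preceq\mathbb E_\nu H\preceq2\bar H,\qquad\mathbb E_\nu\|H\|^2+\mathbb E_\nu\|\nabla H\|\lesssim r^{-2},\qquad\sum_l\|D_l\|_\nu\lesssim1, \tag{3.5}$$
*and, simultaneously for all $v$ with $|v|\le2R$,*
$$\Big\|\frac{g(\cdot+\lambda v)-g}{\lambda}-Hv\Big\|_\nu\lesssim1+\sum_{l=1}^m\|\langle D_l,v\rangle\|_\nu . \tag{3.6}$$

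The right side of (3.6) has no factor $|v|$. A very long direction therefore gives an accurate finite difference, provided it is nearly orthogonal to the vectors $D_l(x)$.

**Naming points with few bits.** These expectations may be carried by sets of measure $R^{-\Omega(1)}$. We address such sets through a long list with a short description. Take $\omega,\omega'$ independent and uniform in $[0,1)^{d+1}$, and put
$$\omega+j\omega'\bmod1=(t,\xi_1,\dots,\xi_d),\qquad\zeta_i=\log\frac{\xi_i}{1-\xi_i},\qquad x_j=x_s+tu+V^{-1}\zeta .$$
The points $x_1,\dots,x_{n_0}$ are pairwise independent with law $\nu$. We take $n_0=2^{O(L)}$, so that, given the seed, each point is named by $O(L)$ bits.

The following selection is the usual determinant argument, as used for barycentric spanners [2].

**Lemma 7.** *Let $G(x)\succeq0$ and $w(x)\ge\max(1,\operatorname{tr}G(x))$ be independent of the seed, with $\mathbb E_\nu w^2\le2^{O(L)}$. Let $\epsilon_0=2^{-\Theta(L)}$. For a suitable $n_0=2^{O(L)}$, with probability at least $0.99$, a greedy search finds a list $\mathcal I$ of $O(dL)$ indices such that*
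$$\mathbb E_\nu G\preceq3(\mathbb E_\nu w)\Big(\epsilon_0I+\sum_{j\in\mathcal I}\frac{G(x_j)}{w(x_j)}\Big).$$

*Proof.* By Chebyshev's inequality, with probability $0.99$ the sample mean of $G$ is within $\epsilon_0$ of $\mathbb E_\nu G$, and that of $w$ is at most $2\mathbb E_\nu w$.

Put $A_j=G(x_j)/w(x_j)$ and start from $S=\epsilon_0I$. While some $j$ has $\operatorname{tr}(S^{-1}A_j)>1$, add $A_j$ to $S$. Each addition at least doubles $\det S$. After $N$ additions, $2^N\le((N+1)/\epsilon_0)^d$, so $N=O(dL)$. At termination $G(x_j)\preceq w(x_j)S$ for every $j$. Average over $j$ and use $\epsilon_0I\preceq S$. □

We can now state the algorithms. Fix $\epsilon_0=2^{-C_2L}\le R^{-2}$ and $\Theta=(dL)^{C_3}$, with sufficiently large constants.

> **Algorithm 1: Initialize the index**
>
> 1. Obtain $a,V$ from Lemma 4. Compute the segment (3.2) and draw $X$.
> 2. Apply Lemma 7 with $w=1+\sum_l|D_l|$ and $G=\sum_lD_lD_l^T/w$. This gives points $x_j$ and weights $w_j=w(x_j)$ for $j\in\mathcal I$. They determine $P_1$, the $v_i$ and $J$ in Algorithm 2.
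> 3. Put $\mathcal E(x)=\sum_i|(J(x)-H(x))v_i|$. With a new seed, apply Lemma 7 with $G=H$ and $w=1+\operatorname{tr}H+\mathcal E$. This gives points $x'_j$ and weights $w'_j$ for $j\in\mathcal I'$.
> 4. Store $a$, $Vx_s$, $Vu$, $VX$, the two seeds, the two lists and their weights.

> **Algorithm 2: Access the matrix**
>
> 1. Let $P_1=R^{-2}V^TV+\sum_{j\in\mathcal I}\sum_lD_l(x_j)D_l(x_j)^T/w_j^2$.
> 2. From a Cholesky factor of $P_1$, obtain $W_1=(v_1,\dots,v_d)$ with $\frac12I\preceq W_1^TP_1W_1\preceq2I$.
> 3. Define the matrix $J(x)$ by $J(x)v_i=(g(x+\lambda v_i)-g(x))/\lambda$ for $i=1,\dots,d$.
> 4. Return the requested entry of
> $$P=\Theta P_1+\sum_{j\in\mathcal I'}\frac{J(x'_j)+J(x'_j)^T}{2w'_j}.$$

In the original coordinates, $R^{-2}V^TV$ is $R^{-2}I$, so Algorithm 2 never uses $V$. None of its matrices is stored. Each entry is recomputed when it is needed, with Lemma 3 supplying the linear algebra. The index consists of $O(L)$ vectors and $O(dL)$ further numbers, all with $O(L)$ bits per number.

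### 3.2. Consequences for sampling and for Lipschitz convex functions

**Corollary 8.** *Suppose Assumption 1 holds and the initialization of Theorem 2 has succeeded. One can sample from $K$ within total variation $\epsilon$, in the sense of (Walk) with affine images of cells. One can also estimate its volume within a factor $1\pm\epsilon$, with probability $2/3$. Each task takes time $(dL/\epsilon)^{O_\delta(1)}$ and memory $O_\delta(dL^2+d\log(1/\epsilon))$.*

*Proof.* The body $K'=W^{-1}(K-a)$ lies between $\mathbb B$ and $2d\mathbb B$, and the decoder provides its membership oracle. Apply (Walk). For the volume, estimate by sampling the successive ratios of the volumes of $K'\cap(1+1/d)^i\mathbb B$, each of which lies in $[1,e]$. Multiply their product by $\operatorname{vol}(\mathbb B)\,|\det W|$. □

We turn to the model of [16]. There the algorithm receives an exact value and subgradient, and its memory is bounded between queries. The usual certificate of near-optimality is a convex combination of subgradient inequalities [14]. In general it lists about $d$ points, or $d^2$ numbers.

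**Corollary 9.** *Let $0<\epsilon<1/2$. There is a deterministic verifier with $O(d\log^2(d/\epsilon))$ bits of memory and $\mathrm{poly}(d,\log(1/\epsilon))$ first-order queries that has the following properties for every convex $1$-Lipschitz $f$ on $\mathbb B$.*

1. *Given any string of $O(d\log^2(d/\epsilon))$ bits, it either rejects or outputs an $\epsilon$-minimizer of $f$.*
2. *It accepts at least one such string.*

*Proof.* Put $\epsilon'=\epsilon/(8d^2)$ and $f^*=\min_{\mathbb B}f$. Choose a dyadic $t$ with $\epsilon'/2\le t-f^*\le\epsilon'$. The body $K=\{x\in\mathbb B:f(x)\le t\}$ contains a ball of radius $\epsilon'/8$ with a dyadic center, as one sees by shrinking $\mathbb B$ toward a minimizer. The certificate consists of $t$, this center, and an index for the translated and rescaled body. Here $\delta=1$ and $L=O(\log(d/\epsilon))$.

The verifier decodes $(a,W)$, and rejects if the decoder exceeds its resource bounds. It checks three conditions:

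- the entries of $W$ and $W^{-1}$ are at most $2^{CL}$ in absolute value;
- $a\pm We_i\in K$ for every $i$;
- $t-f(a)\le\epsilon'$.

The body $K'=W^{-1}(K-a)$ then contains the cross-polytope, and hence $d^{-1/2}\mathbb B$.

For each of the $2d$ sets $K'\cap\{\pm x_i\ge3d\}$, the verifier runs the relaxation method from the origin for $200d^4$ steps. A step moves a distance $1/(2\sqrt d)$ against a unit separating normal. By the first check, it suffices to store the direction of a subgradient to $O(L)$ bits. The verifier rejects if any run finds a point of its set. Otherwise it outputs $a$. The honest certificate passes, because then $K'\subseteq2d\mathbb B$.

Suppose $K'\not\subseteq[-8d,8d]^d$. Then $K'$ has a point $z$ on the boundary of this cube, and one of the $2d$ sets contains the ball of radius $1/(2\sqrt d)$ about $z/2$. The squared distance to $z/2$ starts at most $16d^3$ and falls by at least $1/(8d)$ per step, allowing for rounding. So that run finds a point.

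Acceptance therefore implies $K'\subseteq[-8d,8d]^d$. If $a+Wz^*$ minimizes $f$, then $-z^*/(8d^2)$ lies in the cross-polytope. Convexity gives $f(a)-f^*\le8d^2(t-f(a))\le\epsilon$. □

After rescaling, Corollary 9 covers the function class of Marsden et al., with none of the orthogonality or singular value conditions of [17]. It does not settle the question of [16], since we do not find the certificate in polynomial time. It does show that a negative answer cannot come from a lower bound that also applies to nondeterministic algorithms.

### 3.3. Proof of Theorems

**Proof of Theorem 5.** Put
$$p_t=x_s+tu,\qquad M_t=\nabla^2\psi(p_t),\qquad Z=\int_0^1tM_t\,dt,\qquad Y=(\bar H+\tau I)^{-1}.$$
The matrices $Y$ and $Z$ are symmetric. Differentiating the optimality condition in (3.2) gives
$$\partial_yp_t=\theta Y,\qquad\partial_up_t=U_t:=tI-YZ. \tag{3.7}$$
These matrices and their derivatives are bounded, which justifies the integrations by parts below.

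*Lower bound.* If $\theta|y|\le1/2$, comparison with $x=0$ in (3.2) gives $|x_s|\le4\Lambda(1+|u|)$. In all cases, the optimality condition gives $|x_s|\le(\Lambda+\theta|y|)/\tau$. The event $\theta|y|>1/2$ has probability at most $e^{-\Lambda^4/10}$. Gaussian integration by parts now yields
$$\mathbb E\operatorname{tr}Y=\theta^{-1}\mathbb E\langle x_s,y\rangle\le8\Lambda^4+\frac1{200\tau}\le\frac1{100\tau}.$$
With probability at least $0.98$ we thus have $\operatorname{tr}Y\le1/(2\tau)$, and so $\bar H\succeq\tau I$.

*Upper bound.* The position of the segment depends on $u$, so it could in principle lie along a ridge of $\psi$. We exclude this with an identity of div–curl type, in the spirit of Murat and Tartar.

Fix $t,t'$ and a coordinate $i$. Regard $A=\partial_i\psi(p_t)$ and $B=\partial_i\psi(p_{t'})$ as functions of $(y,u)$. By symmetry of $Y$ and $Z$,
$$YU_{t'}^T-U_tY=(t'-t)Y .$$
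Together with (3.7), this gives
$$\nabla_yA\cdot\nabla_uB-\nabla_uA\cdot\nabla_yB=\theta(t'-t)\,e_i^TM_tYM_{t'}e_i .$$
The left side equals $\operatorname{div}_y(A\nabla_uB)-\operatorname{div}_u(A\nabla_yB)$. Its expectation is therefore $\mathbb E[A(y\cdot\nabla_uB-u\cdot\nabla_yB)]$. Summing over $i$, we obtain
$$\theta(t'-t)\,\mathbb E\operatorname{tr}(M_tYM_{t'})=\mathbb E\langle\nabla\psi(p_t),M_{t'}z_{t'}\rangle,\qquad z_t:=U_ty-\theta Yu. \tag{3.8}$$

Use (3.8) when $|t-t'|>\tau/(d\kappa^2)$, and use $\operatorname{tr}(M_tYM_{t'})\le d\kappa^2/\tau$ otherwise. Integration over $t,t'$ and Cauchy–Schwarz give
$$\begin{aligned}
\mathbb E\operatorname{tr}(\bar HY\bar H)&\le2+C\Lambda^3\log\kappa\;\mathbb E\int_0^1|M_tz_t|\,dt\\
&\le2+C\Lambda^3\log\kappa\;(\mathbb E\operatorname{tr}\bar H)^{1/2}\Big(\mathbb E\int_0^1z_t^TM_tz_t\,dt\Big)^{1/2}.
\end{aligned}\tag{3.9}$$

To bound the last factor, let $S=\int_0^1t^2M_t\,dt-ZYZ$. Since $Y\bar HY\preceq Y$, we have $0\preceq\int_0^1U_t^TM_tU_t\,dt\preceq S$. Hence
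$$\int_0^1z_t^TM_tz_t\,dt\le2|y|^2\operatorname{tr}S+2|u|^2/\tau .$$
By (3.7), $S$ is the derivative in $u$ of $\int_0^1t\nabla\psi(p_t)\,dt$, a vector of norm at most $\Lambda$. Integration by parts in $u$ gives $\mathbb E[\operatorname{tr}S\mid y]\le\Lambda\sqrt d$. The last factor in (3.9) is thus at most $\Lambda^C$.

Finally, $\bar HY\bar H=\bar H-\tau I+\tau^2Y$. So (3.9) implies
$$\mathbb E\operatorname{tr}\bar H\le3+\Lambda^C\log\kappa\;(\mathbb E\operatorname{tr}\b\bar H)^{1/2}.$$
It follows that $\mathbb E\operatorname{tr}\bar H\le\Lambda^C\log^2\kappa$, and Markov's inequality finishes the proof. □

**Proof of Theorem 6.** Write $g_s=\nabla\phi_s$ and $H_s=\nabla^2\phi_s$.

*Step 1: averaging along $X$ smooths in every direction.* This is a form of the smoothing familiar from Radon transforms and velocity averaging [7]. We claim that, for fixed $x$, a fixed unit vector $e$ and $1\le j\le n$,
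$$\big(\mathbb E_X|\partial_e^jg_s(x)|^2\big)^{1/2}\le2d\,(2n/s)^j. \tag{3.10}$$

Expand the square using independent unit vectors $c,c'$, and put $\varrho=\langle c,c'\rangle$. Given $c,c'$, the pair $(Xc,Xc')$ has the law of
$$\big(\sqrt{|\varrho|}\,z+\sqrt{1-|\varrho|}\,z_1,\;\;\pm\sqrt{|\varrho|}\,z+\sqrt{1-|\varrho|}\,z_2\big),$$
where $z,z_1,z_2$ are independent standard Gaussians. Condition on $z$, and integrate by parts $j$ times in each of $z_1,z_2$. Since $|g|\le2d$,
$$\mathbb E_X|\partial_e^jg_s(x)|^2\le(2d)^2\,j!\,s^{-2j}\,\mathbb E(1-|\varrho|)^{-j}.$$
Because $m=2n+3$, the density of $\varrho$ is proportional to $(1-\varrho^2)^n$, whose integral is at least $2/(n+1)$. Thus
$$\mathbb E(1-|\varrho|)^{-j}\le2^j\,\mathbb E(1-\varrho^2)^{-n}\le2^j(n+1),$$
which proves (3.10).

Let $s$ range over the $O(L)$ powers of two between $\lambda$ and $r$. Integrate (3.10) against $\nu$, which is independent of $X$, and apply Markov's inequality. With probability at least $0.9$,
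$$\|X\|\le10\sqrt{dm},\qquad\sum_{s,i}\Big(\frac s{2n}\Big)^n\|\partial_i^ng_s\|_\nu\lesssim1,\qquad\mathbb E_\nu\|H\|^2+\mathbb E_\nu\|\nabla H\|\lesssim r^{-2}. \tag{3.11}$$
For $\nabla H$ we used $j=2$ and polarization over the directions $e_i\pm e_k$.

Fix such an $X$. The rest of the proof is deterministic, so $v$ may depend on $X$. Every translation below has length at most $r_0$. By (3.3) and convexity,
$$\|g(\cdot+w)-g\|_\nu\le2|w|\operatorname{tr}\bar H\lesssim|w|\qquad(|w|\le r_0). \tag{3.12}$$
This bounds $\|D_l\|_\nu$. Applying (3.3) to the nonnegative function $e^T\nabla^2\phi\,e$ gives $\frac12\bar H\preceq\mathbb E_\nu H\preceq2\bar H$. Thus (3.5) holds.

*Step 2: variation along $X$.* Let $\mathcal D$ be the right side of (3.6). Round each coordinate of $sc$ toward zero to a multiple of $s_0$. This writes $sXc$ as a sum of at most $s\sqrt m/s_0$ steps $\pm s_0X_l$, plus a remainder of length at most $s_0\sqrt m\|X\|$.

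By (3.3), a step changes $\langle g,v\rangle$ by at most $2s_0\|\langle D_l,v\rangle\|_\nu$ in the norm $\|\cdot\|_\nu$. By (3.12), the remainder contributes $\lesssim s_0|v|\le2\lambda\le2s$. Averaging over $c$ gives $\|\langle g_s-g,v\rangle\|_\nu\lesssim s\mathcal D$. Therefore, for $\lambda\le s\le r/2$,
$$\chi_s:=\langle g_s-g_{2s},v\rangle\qquad\text{satisfies}\qquad\|\chi_s\|_\nu\lesssim s\mathcal D. \tag{3.13}$$

*Step 3: variation in all directions.* Write $n=2q+1$ and $h=s/(4n)$. Differentiating the interpolation formula on the nodes $-qh,\dots,qh$ gives
$$\partial_i\chi_s(x)=\frac1h\sum_{j=1}^qb_j\big(\chi_s(x+jhe_i)-\chi_s(x-jhe_i)\big)+h^{n-1}\int\partial_i^n\chi_s(x+the_i)\,d\pi(t).$$
Here
$$|b_j|=\frac{(q!)^2}{j\,(q-j)!\,(q+j)!}\le1 .$$
By the Hermite–Genocchi formula, $\pi$ is a fixed signed measure on $[-q,q]$ with total variation $(q!)^2/n!\le1$.

Combining this with (3.3), (3.11) and (3.13), we get
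$$\|\partial_i\chi_s\|_\nu\lesssim\mathcal D+h^{-1}2^{-n}|v|\lesssim\mathcal D,$$
since $2^{-n}|v|\le s_0|v|\le2s$. By symmetry of the Hessian, $\nabla\chi_s=(H_s-H_{2s})v$. Summing over the scales yields
$$\|(H_\lambda-H)v\|_\nu\lesssim\mathcal D. \tag{3.14}$$

*Step 4: the finite difference.* By (3.12), $\|g-g_\lambda\|_\nu\lesssim\lambda$. Replacing $g$ by $g_\lambda$ in the quotient in (3.6) therefore costs $\lesssim1$. The new quotient is
$$\int_0^1H_\lambda(x+t\lambda v)v\,dt .$$
Replacing $H_\lambda$ by $H$ costs $\lesssim\mathcal D$, by (3.14) and (3.3). Replacing $H(x+t\lambda v)$ by $H(x)$ costs $\lesssim\lambda|v|^2r^{-2}\le4$, by (3.11). This proves (3.6). □

**Proof of Theorem 2.**

*Step 1: correctness in exact arithmetic.* Assume the events in Theorems 5 and 6, and in both uses of Lemma 7. The second-moment hypothesis of that lemma follows from $|g|\le2d$ and (3.5).

We have $R^{-2}I\preceq R^{-2}V^TV\preceq4d^2I$, and each index in $\mathcal I$ adds trace at most one to $P_1$. Thus
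$$P_1\succeq R^{-2}I,\qquad\|P_1\|\lesssim1 .$$
In the first use of Lemma 7, $\mathbb E_\nu w\lesssim1$. By Cauchy–Schwarz, every $v$ satisfies
$$\sum_l\|\langle D_l,v\rangle\|_\nu\le\big(m\,\mathbb E_\nu w\cdot v^T(\mathbb E_\nu G)v\big)^{1/2}\lesssim|v|_{P_1}.$$
The columns of $W_1$ have $|v_i|_{P_1}\le\sqrt2$, and hence $|v_i|\le2R$. Theorem 6 now gives $\mathbb E_\nu\mathcal E\lesssim1$. Moreover, for every $x$ and every vector $z$,
$$|(J(x)-H(x))z|\le\mathcal E(x)\,|W_1^{-1}z|\le2\mathcal E(x)\,|z|_{P_1}. \tag{3.15}$$

In the second use of Lemma 7 we again have $\mathbb E_\nu w\lesssim1$, while $\mathbb E_\nu H\succeq\frac\tau4I$. Let $N=|\mathcal I'|=O(dL)$. If $C_2$ is large enough, then
$$\alpha I\preceq\sum_{j\in\mathcal I'}\frac{H(x'_j)}{w'_j}\preceq NI\qquad\text{with }\alpha^{-1}\lesssim1 .$$
Since $w'_j\ge\mathcal E(x'_j)$, inequality (3.15) gives
$$z^TPz\ge\alpha|z|^2-2N|z|\,|z|_{P_1}+\Theta|z|_{P_1}^2\ge\tfrac\alpha2|z|^2,$$
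provided $\Theta\ge2N^2/\alpha$. This fixes $C_3$. The same estimates give $\|P\|\lesssim1$.

Thus $\|P\|,\|P^{-1}\|\lesssim1$. In the original coordinates, the inverse transpose of a Cholesky factor of $P$, scaled by a fixed power of $dL$, gives a $(dL)^C$-rounding of $K$ with center $a$.

*Step 2: finite precision.* Gradients are computed by finite differences, which for convex functions are accurate at random points (compare [10]). Each of the $2^{O(L)}$ points at which a gradient may be needed has density at most twice that of $\nu$.

By (3.12), forward differences of step $\eta$ along the original coordinate axes have expected error at most $2^{O(L)}\eta$. Take $\eta=2^{-CL}$, with $C$ chosen after all the preceding parameters. By Markov's inequality and a union bound, all these errors are at most $\sqrt\eta$, except with probability $0.01$.

The initializer also needs $H$ at the sample points. It uses second differences of $\phi_r$, whose errors are controlled in the same way by the bound on $\nabla H$ in (3.5). It evaluates $\phi_r$ by averaging over $2^{O(L)}$ pairwise independent vectors $c$, generated from a stored seed. Chebyshev's inequality makes all the required values accurate to $\eta^3$, except with probability $0.01$.

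Finally, round the stored vectors, seeds and weights to $b=O(L)$ binary places, choosing $b$ last. Evaluate the gauge to that precision by bisection. Except with probability $0.01$, all the vectors have norm $2^{O(L)}$, and every coordinate of every $\omega+j\omega'\bmod1$ is at least $2^{-O(L)}$ away from $0$ and $1$. Rounding then moves each query point by at most $2^{O(L)-b}$, which has a negligible effect on the finite differences.

All matrices are thus computed within $2^{-CL}$, for any prescribed $C$. Run Lemma 7 on positive semidefinite approximations of the $A_j$. Since $S\succeq\epsilon_0I$ and $P_1\succeq R^{-2}I$, the inequalities of Step 1 change only by constant factors. The second seed is independent of the computed $P_1$ and $W_1$, as Lemma 7 requires. The decoder is deterministic, so repeated requests for an entry give the same answer.

*Step 3: cost.* The decoder has a constant number of nested uses of Lemma 3 and of matrix multiplication. It takes time $(dL)^{O(1)}$ and memory $O(dL^2)$.

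The objective in (3.2) is $\tau$-strongly convex with a $2^{O(L)}$-Lipschitz gradient. Its values, and hence its gradient, can be estimated within $2^{-CL}$ from $2^{O(L)}$ samples. Gradient descent therefore computes $x_s$ within $r_0/2$, with probability at least $0.99$, in time $2^{O(L)}$ while storing a constant number of vectors. Each greedy search makes $O(dL)$ passes over $2^{O(L)}$ indices. So Algorithm 1 takes time $(dR)^{O(1)}$ and memory $O(dL^2)$.

Given a correct $V$, an attempt succeeds with probability at least $0.7$. The initializer can check its result by Lemma 3, testing $P\succ0$ and bounding $\operatorname{tr}P$ and $\operatorname{tr}P^{-1}$ in normalized coordinates. Repetition gives any prescribed constant success probability below one.

The rounded body lies between balls of radii $1$ and $(dL)^C$. Apply Lemma 4 to it and append that seed to the index. Decoding remains polynomial in $d$ and $L$, and now gives a $2d$-rounding. This proves the theorem with initialization time $(dR)^{C_4}$, for an absolute constant $C_4$.

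*Step 4: reducing the exponent of $R$.* Let $k=\lceil C_4/\delta\rceil$ and $\ell=\lceil k^{-1}\log_2R\rceil$, and put $K_j=K\cap2^{j\ell}\mathbb B$. Then $K_0=\mathbb B$, $K_k=K$ and
$$K_j\subseteq K_{j+1}\subseteq2^\ell K_j .$$
Suppose we have an index for a $2d$-rounding $(a_j,W_j)$ of $K_j$. Since $0\in K_j$, we have $|W_j^{-1}a_j|\le2d$. Therefore
$$\mathbb B\subseteq W_j^{-1}(K_{j+1}-a_j)\subseteq6d\,2^\ell\,\mathbb B .$$
The existing decoder supplies a membership oracle for this body. Apply Step 3 to it, with failure probability at most $1/(3k)$, and compose the two affine maps. This gives a $2d$-rounding of $K_{j+1}$.

Each stage adds $O_\delta(dL^2)$ bits and multiplies the decoding time by $O_\delta(1)(dL)^{O(1)}$. After $k$ stages, the decoding time is $(dL)^{O_\delta(1)}$. The total initialization time is at most
$$2^{C_4\ell}(dL)^{O_\delta(1)}\le R^\delta(dL)^{O_\delta(1)} .\qquad\square$$
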